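\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ortho}{ortho}
\DeclareMathOperator{\dist}{dist}

\title{A Square-Root Law for Basis Updates in the\\ Low-Rank Integration of Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical low-rank training follows the gradient flow of a loss through subspaces with a frozen row or column basis. Changing the basis is expensive, and the augmented backward-corrected projector splitting integrator of Kusch, Schotth\"ofer, and Walter was designed to lower this cost. We determine how few basis updates are possible. Consider losses with $s+1$ bounded derivatives whose gradient is tangent to the manifold of rank $r$, and methods that start from exact rank-$r$ data and use $Nr$ basis vectors and $E$ noise-free gradients with respect to a low-rank factor. For $n\times n$ weights with $n\ge(2N+1)r$, the smallest worst-case error of a deterministic method at a fixed final time is of order $N^{-2s}+E^{-s}$. Thus, for guarantees that are uniform in the matrix size, the necessary number of basis updates is the square root of the necessary number of gradients. The bound is attained by an integrator that augments its bases with time moments of the gradient. It is robust to small singular values and to a small normal component. For randomized methods with unlimited gradient evaluations, the optimal error is of order $N^{-2s-1/2}$.
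\end{abstract}

\noindent\textbf{Key words.} Dynamical Low-Rank Training, Robust Integrators, Lower Bounds, Superconvergence

\smallskip
\noindent\textbf{AMS subject classifications.} 65L05, 65L70, 65Y20, 68T07

\section{Introduction}

The weight matrices of large neural networks are costly to store and to train, and they are often replaced by products of thin factors \cite{lora,dlrt}. Dynamical low-rank training \cite{dlrt} derives the updates of these factors from the gradient flow of the loss. It uses integrators for dynamical low-rank approximation \cite{KL} whose error bounds do not deteriorate when singular values are small \cite{LO,KLW,CKL}. Such robust integrators freeze a row or column basis, move in the resulting linear space, and then compute a new basis by a QR or singular value decomposition. Their cost therefore has two parts, gradient evaluations and basis updates.

Kusch, Schotth\"ofer, and Walter \cite{KSW} identify the second part as a frequent bottleneck. Their augmented backward-corrected projector splitting integrator (abc-PSI) saves one of two QR decompositions per step and has a robust error bound of first order. They also suggest spreading the cost of one basis over several gradient steps \cite[Section~4.1]{KSW}. This leads to the question of how much can be gained from unlimited work between two basis updates. Classical lower bounds for differential equations count evaluations of the right-hand side, so they do not answer it.

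In this work, we answer the question for every finite order of smoothness. We assume that the loss has $s+1$ bounded derivatives, that the normal component of its gradient is at most $\epsilon$ on all matrices of rank $r$, and that the initial error is at most $\delta$. A method may use $Nr$ basis vectors and $E$ noise-free gradients with respect to a factor. We construct a deterministic integrator whose error at the final time is at most a constant times
\begin{equation}\label{eq:main}
\delta+\epsilon+N^{-2s}+E^{-s}.
\end{equation}
We then prove that no deterministic method improves any of the four terms for $n\times n$ weights with $n\ge(2N+1)r$, as long as $\epsilon$ does not exceed the bound on the gradient. All constants are independent of the matrix size, the rank, and the singular values. For $s=1$, which corresponds to the assumptions of \cite{KSW}, and $\delta=\epsilon=0$, accuracy $\eta$ takes of the order of $\eta^{-1/2}$ basis updates, where a first-order bound asks for $\eta^{-1}$. If evaluations are free, randomization raises the exponent $2s$ by exactly $1/2$.

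Several ideas in the proofs are classical. Doubling an order through orthogonality and duality is familiar from Gaussian quadrature and from Galerkin methods in time \cite{Hulme}. Kacewicz \cite{Kac} showed that integrals of the right-hand side are more informative than its values. The term $E^{-s}$, its proof by bump functions, and a gain of $1/2$ from randomization are known for general initial value problems when evaluations are counted \cite{TWW,HM}. The new points are that order $2s$ can be reached with $O(r)$ basis vectors per step, regardless of the singular values, and that a gradient flow can hide an error of this size from all subspaces that a method visits.

Section~\ref{sec:background} fixes the notation and the cost model, and Section~\ref{sec:existing} places known integrators in this model. Section~\ref{sec:method} introduces the new integrator. Its error bound, the lower bounds, and the randomized case are treated in Section~\ref{sec:analysis}. Section~\ref{sec:discussion} discusses the scope of the results.

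\section{Background and Notation}\label{sec:background}

\subsection{Gradient Flows and Low-Rank Weights}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The orthogonal projector onto a subspace $\cU$, or onto the columns of a matrix $U$, is $P_\cU$ or $P_U$. The distance from $X$ to the matrices of rank at most $r$ is $\dist_r(X)$. If $Y$ is a best approximation of $X$ of rank at most $r$, then $\|Y-X\|\le\|X-W\|+\dist_r(W)$ for every $W$, and so
\begin{equation}\label{eq:trunc}
\|Y-W\|\le 2\|X-W\|+\dist_r(W).
\end{equation}

For a fixed loss $\ell:\R^{m\times n}\to\R$, we consider
\begin{equation}\label{eq:flow}
\dot W(t)=F(W(t)),\qquad F:=-\nabla\ell,\qquad W(0)=W_0 .
\end{equation}
The task is to approximate $W(1)$ from an approximation $Y_0=U_0S_0V_0^\top$ of $W_0$, where $U_0$ and $V_0$ have $r$ orthonormal columns. Any other final time $T$ reduces to this case when the loss is multiplied by $T$.

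\subsection{Counting Basis Updates}\label{sec:model}

A \emph{method} knows $Y_0$ and maintains subspaces $\cU\subset\R^m$ and $\cV\subset\R^n$, which start as $\{0\}$. It may perform the following operations adaptively and in any order.
\begin{enumerate}
\item Add an arbitrary vector to $\cU$ or to $\cV$.
\item Choose $Y$ with $Y=YP_\cV$ and evaluate $\ell(Y)$ and $\nabla\ell(Y)P_\cV$.
\item Choose $Y$ with $Y=P_\cU Y$ and evaluate $\ell(Y)$ and $P_\cU\nabla\ell(Y)$.
\end{enumerate}
Operations 2 and 3 provide the gradients of $K\mapsto\ell(KV^\top)$ and $L\mapsto\ell(UL^\top)$ for bases $V$ of $\cV$ and $U$ of $\cU$. These are the quantities that backpropagation through a factorized layer returns. All other computation and all storage are free, old vectors may be reused, and the output may have any rank.

A method has \emph{budget} $(N,E)$ if, on every input, it adds at most $Nr$ vectors and makes at most $E$ evaluations. Here $N$ and $E$ are positive integers, and $E=\infty$ permits any finite number of evaluations. If each basis update produces $O(r)$ vectors, a lower bound on $N$ is a lower bound on the number of basis updates. A randomized method may also use a random seed, and its choices are assumed to be measurable.

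\section{Robust Integrators and Their Cost}\label{sec:existing}

\subsection{Projector Splitting Integrators}

The projector splitting integrator \cite{LO,KLW}, its backward correction \cite{BEKU}, and the abc-PSI are methods in this sense. In a step of length $h$, the abc-PSI solves
\begin{align*}
\dot K&=F(KV_0^\top)V_0, & K(0)&=U_0S_0,\\
\dot L&=F(\widehat UL^\top)^\top\widehat U, & L(0)&=Y_0^\top\widehat U,\qquad \widehat U=\ortho[U_0,K(h)],
\end{align*}
and truncates $\widehat UL(h)^\top$. Here $\ortho$ returns an orthonormal basis of the column span. At rank $r$, a step adds at most $3r$ vectors, however accurately the two equations are solved. With truncation tolerance $\vartheta$, the error bound of \cite[Theorem~5.6]{KSW} has the form $O(\delta+\epsilon+h+\vartheta/h)$.

\subsection{Integrators of Higher Order}

The augmented basis-update and Galerkin (BUG) integrator \cite{CKL} enlarges both bases and then solves a Galerkin equation for the coefficients. Its midpoint version has robust order two, with a constant that involves the third derivative of the solution \cite[Theorem~2]{CEKL}. Zhang and Hu \cite[Corollary~5.2]{ZH} reach robust orders $q\le4$ when the right-hand side has $q$ bounded time derivatives along solutions. Further constructions based on Runge--Kutta methods are given in \cite{KV,HKS,Zhang}. If $F$ has $s$ bounded derivatives, the regularity needed by a Runge--Kutta method is available up to order $s$. We know of no published robust bound beyond that order under this assumption, and of no published lower bound in terms of basis updates.

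\section{The Method: Moment-Augmented Galerkin Integrator}\label{sec:method}

The abc-PSI augments $U_0$ by $K(h)-K(0)$, which is a time integral of the gradient. We augment by the first $s$ time moments of the gradient instead, and we repeat the augmentation on the same time interval.

Set $U^0=U_0$ and $V^0=V_0$. In sweep $i=0,\dots,2s$, write $Z^i(t)=U^iS(t)(V^i)^\top$ and solve, on $[0,h]$ and for $j=0,\dots,s-1$,
\begin{subequations}\label{eq:sweep}
\begin{align}
\dot S&=(U^i)^\top F(Z^i)V^i, & S(0)&=(U^i)^\top Y_0V^i,\label{eq:S}\\
\dot K_j&=t^jF(Z^i)V^i, & K_j(0)&=0,\\
\dot L_j&=t^jF(Z^i)^\top U^i, & L_j(0)&=0.
\end{align}
\end{subequations}
Equation \eqref{eq:S} is the Galerkin step of \cite{CKL}. The other equations only accumulate gradients along its solution. For $i<2s$, the next bases are
\begin{equation}\label{eq:augment}
\begin{aligned}
U^{i+1}&=\ortho[U^i,K_0(h),\dots,K_{s-1}(h)],\\
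V^{i+1}&=\ortho[V^i,L_0(h),\dots,L_{s-1}(h)].
\end{aligned}
\end{equation}
The new iterate is a best approximation of $Z^{2s}(h)$ of rank at most $r$. We store it with $r$ columns in each basis and allow a singular coefficient matrix. No equation runs backward in time.

\subsection{Time Integration of the Substeps}

Fix an explicit Runge--Kutta method of order $s$ and apply $p$ steps of length $h/p$ to \eqref{eq:sweep}. For $s=1$, these can be $p$ gradient descent steps. The result is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{One step of the moment-augmented Galerkin integrator}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $Y_0=U_0S_0V_0^\top$, step size $h$, integers $s,p\ge1$.
\STATE $U^0\gets U_0$, \ $V^0\gets V_0$
\FOR{$i=0,\dots,2s$}
\STATE Approximate $S(h)$, $K_j(h)$, $L_j(h)$ by $p$ Runge--Kutta steps for \eqref{eq:sweep}.
\STATE If $i<2s$, form $U^{i+1}$ and $V^{i+1}$ from these approximations by \eqref{eq:augment}.
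\ENDFOR
\STATE Truncate the last approximation of $S(h)$ to rank $r$ by an SVD, giving $\widetilde US_1\widetilde V^\top$.
\STATE \textbf{Output:} $Y_1=(U^{2s}\widetilde U)\,S_1\,(V^{2s}\widetilde V)^\top$.
\end{algorithmic}
\end{algorithm}

The bases are nested, and each sweep multiplies their width by at most $s+1$. Hence a step adds at most $2(s+1)^{2s}r$ vectors and needs $4s$ QR decompositions and one SVD. These numbers do not depend on $p$. The number of evaluations is at most $p$ times a constant that depends on $s$.

\section{Error bounds and their optimality}\label{sec:analysis}

We first bound the error of Algorithm~\ref{alg}. We then construct losses that a method with a given budget cannot distinguish, and use them for deterministic and randomized methods.

\subsection{Assumptions}

Fix an integer $s\ge1$ and a number $B>0$.
\begin{enumerate}[label=(A\arabic*)]
\item The initial values satisfy $\|Y_0-W_0\|\le\delta$.
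\item The loss is of class $C^{s+1}$. Its derivatives of orders $1,\dots,s+1$ are bounded by $B$ as multilinear forms in the Frobenius norm.
\item For all $U,V$ with $r$ orthonormal columns and all invertible $S$,
\[
\|(I-P_U)\nabla\ell(USV^\top)(I-P_V)\|\le\epsilon .
\]
\end{enumerate}
For $s=1$ and losses of class $C^2$, these are the assumptions of \cite[Section~5.1]{KSW}. By continuity, (A3) also holds for singular $S$. The positive constants $c$ and $C$ may change from line to line. They depend only on $s$ and $B$, the Runge--Kutta method being fixed for each $s$.

\subsection{Robust Error Bound of the Moment-Augmented Integrator}

Assumption (A3) concerns rank $r$, while the sweeps use wider bases. The first lemma closes this gap. It is a variant of an estimate used in \cite{KLW,KV}, and its proof is given in Appendix~\ref{app}.

\begin{lemma}[Galerkin flows stay close to rank $r$]\label{lem:dist}
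Assume (A2) and (A3). Let $P,Q$ be orthogonal projectors of rank at least $r$. Let $\dot Z=PF(Z)Q$, where $Z(0)=PZ(0)Q$ has rank at most $r$. Then, for $0\le t\le1$,
\[
\dist_r(Z(t))\le C\epsilon t,\qquad \|(I-P)F(Z(t))(I-Q)\|\le C\epsilon .
\]
\end{lemma}

The second lemma is the source of the exponent $2s$. A \emph{test function} is a function on $[0,h]$ whose values are linear maps on $\R^{m\times n}$, measured in the operator norm. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of the time derivatives of orders $0,\dots,k$.

\begin{lemma}[Functions with small moments]\label{lem:moments}
Let $h\le1$. Suppose that $g:[0,h]\to\R^{m\times n}$ satisfies $\|g\|_{C^s}\le C$ and $\|\int_0^ht^jg\,dt\|\le\omega$ for $0\le j<s$. Then every test function with $\|\Psi\|_{C^s}\le1$ satisfies
\[
\Big\|\int_0^h\Psi g\,dt\Big\|\le C(h^{2s+1}+\omega).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the $L^2(0,h)$ projection onto polynomials of degree less than $s$. It has a scalar kernel, and scaling to $[0,1]$ shows that it is bounded in the supremum norm by a constant depending only on $s$. Let $\Psi_0$ and $g_0$ be the Taylor polynomials of degree $s-1$ at zero. Since $\pi\Psi=\Psi_0+\pi(\Psi-\Psi_0)$, we have $\|\Psi-\pi\Psi\|_{C^0}\le Ch^s$. The same scaling bounds the coefficient of $t^j$ in $\pi\Psi$ by $1+Ch^{s-j}\le C$. Orthogonality gives
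\[
\int_0^h\Psi g\,dt=\int_0^h(\pi\Psi)g\,dt+\int_0^h(\Psi-\pi\Psi)(g-g_0)\,dt .
\]
The two terms are bounded by $C\omega$ and $Ch^{2s+1}$.
\end{proof}

\begin{theorem}[Robust error bound of order $2s$]\label{thm:upper}
Assume (A1)--(A3), and let $0<h\le1$ and $p\ge1$. The iterates of Algorithm~\ref{alg} satisfy
\[
\|Y_k-W(kh)\|\le C\big(\delta+\epsilon+h^{2s}+(h/p)^s\big)\qquad\text{for }kh\le1 .
\]
The constant is independent of $m$, $n$, $r$, and all singular values.
\end{theorem}

\begin{proof}
We first study one step with $W(0)=Y_0$ and set
\[
\mu=h\big(\epsilon+h^{2s}+(h/p)^s\big).
\]
Let $U^i,V^i$ be the computed bases and let $\cP_iX=P_{U^i}XP_{V^i}$. From now on, $Z^i$ is the exact solution of $\dot Z^i=\cP_iF(Z^i)$ with $Z^i(0)=Y_0$.

\begin{enumerate}
\item \emph{Smoothness.} By (A2) and the chain rule, the time derivatives of $W$ and $Z^i$ of orders $1,\dots,s+1$ are bounded by $C$. For bounded $t$, the right-hand side of \eqref{eq:sweep} and its derivatives up to order $s$ are also bounded by $C$. The classical Runge--Kutta estimate \cite[Section~II.3]{HNW} involves only these bounds. It shows that the computed values of $S(h)$, $K_j(h)$, and $L_j(h)$ have errors of at most $Ch(h/p)^s$.

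\item \emph{The next space contains the moments up to $C\mu$.} Fix $i<2s$ and $j<s$, and abbreviate $U=U^i$ and $V=V^i$. With the exact values of $K_j(h)$ and $L_j(h)$, the moment $\Lambda_j=\int_0^ht^jF(Z^i)\,dt$ equals
\[
\Lambda_j=UL_j(h)^\top+(I-P_U)K_j(h)V^\top+(I-P_U)\Lambda_j(I-P_V).
\]
By Lemma~\ref{lem:dist}, the last term is at most $Ch\epsilon$. The first two terms lie in the range of $\cP_{i+1}$ once the exact values are replaced by the computed ones. Hence $\|(I-\cP_{i+1})\Lambda_j\|\le C\mu$. We apply Lemma~\ref{lem:moments} to $g_i=(I-\cP_{i+1})F(Z^i)$ and obtain
\begin{equation}\label{eq:gi}
\Big\|\int_0^h\Psi g_i\,dt\Big\|\le C\mu\qquad\text{if }\|\Psi\|_{C^s}\le1 .
\end{equation}

\item \emph{Errors and residuals.} Define
\[
e^i=W-Z^i,\qquad R^i=(I-\cP_i)F(Z^i),\qquad A^i=\int_0^1DF(Z^i+\theta e^i)\,d\theta .
\]
Then $F(W)-F(Z^i)=A^ie^i$, and $\|A^i\|_{C^{s-1}}\le C$ by step 1. It follows that
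\begin{align}
\dot e^i&=A^ie^i+R^i,\qquad e^i(0)=0,\label{eq:err}\\
R^{i+1}&=g_i+(I-\cP_{i+1})\big(A^ie^i-A^{i+1}e^{i+1}\big).\label{eq:res}
\end{align}
For $0\le i,k\le2s$, we measure the residuals by
\[
\alpha_{i,k}=\sup\Big\{\Big\|\int_0^h\Psi R^i\,dt\Big\|:\ \|\Psi\|_{C^s}\le1,\ \|\Psi\|_{C^0}\le h^k\Big\}.
\]

\item \emph{A recursion by duality.} Let $i,k<2s$, and let $\Psi$ be admissible for $\alpha_{i+1,k}$. For $l\in\{i,i+1\}$, put $\Theta=\Psi(I-\cP_{i+1})A^l$ and solve
\[
\dot\Phi=-\Phi A^l-\Theta,\qquad \Phi(h)=0 .
\]
Since $\|\Theta\|_{C^0}\le Bh^k$, Gronwall's inequality gives $\|\Phi\|_{C^0}\le Ch^{k+1}$. Since $\Theta$ and $A^l$ are bounded in $C^{s-1}$, differentiating the equation $s-1$ times gives $\|\Phi\|_{C^s}\le C$. By \eqref{eq:err}, the derivative of $\Phi e^l$ is $\Phi R^l-\Theta e^l$, and $\Phi e^l$ vanishes at both ends of the interval. Therefore
\[
\Big\|\int_0^h\Theta e^l\,dt\Big\|=\Big\|\int_0^h\Phi R^l\,dt\Big\|\le C\alpha_{l,k+1}.
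\]
Together with \eqref{eq:gi} and \eqref{eq:res}, this yields
\[
\alpha_{i+1,k}\le C\big(\mu+\alpha_{i,k+1}+\alpha_{i+1,k+1}\big).
\]
Moreover, $\|R^i\|\le B$ implies $\alpha_{i,2s}\le Bh^{2s+1}$ for all $i$. Downward induction on $k$ now shows that $\alpha_{i,k}\le C\mu$ whenever $i+k\ge2s$. In particular, $\alpha_{2s,0}\le C\mu$.

\item \emph{Local error.} Let $\dot\Phi=-\Phi A^{2s}$ with $\Phi(h)=I$. Then $\|\Phi\|_{C^s}\le C$ and $e^{2s}(h)=\int_0^h\Phi R^{2s}\,dt$, so $\|e^{2s}(h)\|\le C\mu$. Lemma~\ref{lem:dist} with identity projectors gives $\dist_r(W(h))\le Ch\epsilon$. By step 1 and \eqref{eq:trunc},
\begin{equation}\label{eq:local}
\|Y_1-W(h)\|\le C\mu .
\end{equation}
\end{enumerate}
Estimate \eqref{eq:local} holds from every starting value of rank at most $r$. The exact flow over one step has Lipschitz constant at most $\exp(Bh)$. Propagating the initial error and at most $1/h$ local errors with this flow proves the theorem.
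\end{proof}

\subsection{Losses That Are Hard to Distinguish}\label{sec:hard}

We construct a solution whose row space makes $M$ short excursions in mutually orthogonal directions. A second term in the loss converts these excursions into motion of the column space. This term is bilinear, so it can be detected only through basis vectors that overlap with one of its two arguments.

Let $m=n\ge(M+1)r$, $d=Mr$, and $\nu=r^{-1/2}$. Let $J_0,\dots,J_M\in\R^{n\times r}$ be disjoint blocks of columns of the identity, and set
\[
\Gamma=[J_1,\dots,J_M]\in\R^{n\times d},\qquad \bar J_j=\Gamma^\top J_j\in\R^{d\times r}.
\]
Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)$, and let $c_\psi=\int\psi^2$. Fix a smooth function $\chi$ that equals one on $(-\infty,1/8]$ and zero on $[1/4,\infty)$. We work on a short interval $[0,T]$ with $T\le1/10$. In the lower bounds, $h$ denotes $T/M$, and
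\[
\psi_j(t)=\psi(t/h-j+1),\qquad \gamma_j=h^{s+1}\psi_j,\qquad j=1,\dots,M .
\]
The supports of the $\psi_j$ are disjoint. The reference curve is
\[
W_*(t)=J_0L(t)^\top,\qquad L(t)=(1+\nu t)J_0+\nu\sum_{j=1}^M\gamma_j(t)J_j .
\]
The losses are built from the functions
\begin{gather*}
\tau(Y)=\|YJ_0\|-\sqrt r,\qquad
q_j(Y)=\frac{\langle YJ_0,YJ_j\rangle}{\|YJ_0\|},\qquad
\kappa(Y)=\chi\big(\|Y^\top Y-J_0J_0^\top\|^2\big),\\
\xi(Y)=\Gamma^\top Y^\top YJ_0,\qquad \zeta(Y)=\Gamma^\top YY^\top J_0 .
\end{gather*}
For $G=(G_1,\dots,G_M)$ with $G_j\in\R^{d\times d}$, define $\ell_G=\ell_*-b_G$, where
\begin{align*}
\ell_*&=-\kappa\cdot\Big(\tau+\sum_{j=1}^M\Big[\gamma_j'(\tau)\,q_j\,\chi(q_j^2/h^2)-\int_0^\tau\gamma_j''\gamma_j\,dt\Big]\Big),\\
b_G&=\kappa\,h^{s-1}\chi(\|\xi\|^2/h^2)\,\chi(\|\zeta\|^2/h^2)\sum_{j=1}^M\psi_j(\tau)\,\langle\zeta,G_j\xi\rangle .
\end{align*}
Products with $\kappa$ are zero outside its support. To count evaluations, we also use a simpler family. For $\cJ\subset\{1,\dots,M\}$, let
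\[
\ell_\cJ=-\kappa\tau-b_\cJ,\qquad b_\cJ=\kappa\,h^sq_1\,\chi(q_1^2/h^2)\sum_{j\in\cJ}\psi_j(\tau).
\]
This family involves only $J_0$ and $J_1$, so it is defined for every $M$ as soon as $n\ge2r$.

\begin{lemma}[Properties of the hard losses]\label{lem:hard}
There is a constant $C_1\ge1$, depending only on $s$, such that the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Every $\ell_\cJ$, and every $\ell_G$ with $\max_j\|G_j\|_2\le5$, satisfies (A2) with bound $C_1$ and (A3) with $\epsilon=0$.
\item On $[0,T]$, the curve $W_*$ solves the gradient flow of $\ell_*$, and
\begin{equation}\label{eq:force}
\nabla b_G(W_*(t))=\nu h^{2s}(1+\nu t)\sum_{j=1}^M\psi_j(t)^2\,\Gamma G_j\bar J_jL(t)^\top .
\end{equation}
The curve $(1+\nu t)J_0J_0^\top$ solves the gradient flow of $\ell_\emptyset$, and along it
\begin{equation}\label{eq:force2}
\nabla b_\cJ=\nu h^s\sum_{j\in\cJ}\psi_j(t)\,J_0J_1^\top .
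\end{equation}
\item Let $P$ and $Q$ be the orthogonal projectors in $\R^d$ onto $\Gamma^\top\cU$ and $\Gamma^\top\cV$. All evaluations of $\ell_G$ permitted by $\cU$ and $\cV$ depend on $G$ only through the matrices $PG_j$ and $G_jQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the support of $\kappa$ we have $\|Y^\top Y-J_0J_0^\top\|\le1/2$. Hence, for $j\ge1$,
\[
\|Y\|_2^2\le\tfrac32,\qquad \big|\|YJ_0\|^2-r\big|\le\tfrac12\sqrt r,\qquad \|YJ_j\|^2\le\tfrac12\sqrt r\le\|YJ_0\|^2 .
\]
In particular, $|\tau|\le1/2$. The first inequality bounds all derivatives of positive order of $Y^\top Y$ and $YY^\top$, and thus those of $\kappa$, $\xi$, and $\zeta$. The $k$th derivative of $y\mapsto y/\|y\|$ is bounded by a constant depending only on $k$ times $\|y\|^{-k}$. The other inequalities therefore bound the derivatives of positive order of $\tau$ and $q_j$. None of these bounds involves $n$, $r$, $M$, or $T$.

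Apart from the factor $\kappa$, each summand of $b_G$ and $b_\cJ$, and each term $\gamma_j'(\tau)q_j\chi(q_j^2/h^2)$, is $h^{s+1}$ times a function of the scaled variables $\tau/h$, $q_j/h$ or $q_1/h$, $\xi/h$, and $\zeta/h$. This function and its derivatives are bounded uniformly. By the chain rule, the derivatives of the summand up to order $s+1$ are bounded as well. At each point at most one index $j$ contributes. The remaining term $\sum_j\int_0^\tau\gamma_j''\gamma_j\,dt$ is bounded, and its $k$th derivative in $\tau$ is $O(h^{2s+1-k})$ for $1\le k\le s+1$. This proves (A2).

Each loss is a smooth function of $Y^\top Y$ and $YY^\top$. Its gradient therefore has the form $YX_1+X_2Y$, which has no normal component. This proves (A3).

(b) Since $\|L(t)-J_0\|\le T+T^2$, we have $\kappa=1$ near $W_*(t)$. Direct calculation at $W_*(t)$ gives
\begin{gather*}
\tau=t,\qquad q_j=\gamma_j(t),\qquad \nabla\tau=\nu J_0J_0^\top,\qquad \nabla q_j=\nu J_0J_j^\top,\\
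\zeta=0,\qquad \xi=\nu(1+\nu t)\sum_j\gamma_j(t)\bar J_j .
\end{gather*}
The other cutoffs thus also equal one near the curve. The two terms containing $\gamma_j''$ cancel in the gradient, and
\[
-\nabla\ell_*(W_*)=\nabla\tau+\sum_j\gamma_j'\nabla q_j=\dot W_* .
\]
For fixed $X$, the gradient of $\langle\zeta(Y),X\rangle$ is $\Gamma XJ_0^\top Y+J_0X^\top\Gamma^\top Y$. At $W_*$ it equals $\Gamma XL^\top$. All other terms in $\nabla b_G(W_*)$ contain the factor $\zeta=0$, which proves \eqref{eq:force}. The same formulas for $\tau$ and $q_1$, with all $\gamma_j$ replaced by zero, prove the statements on the second family.

(c) If $Y=YP_\cV$, the columns of $\xi(Y)$ lie in $\Gamma^\top\cV$, so $G_j\xi=G_jQ\xi$. If $Y=P_\cU Y$, the columns of $\zeta(Y)$ lie in $\Gamma^\top\cU$, so $\langle\zeta,G_j\xi\rangle=\langle\zeta,PG_j\xi\rangle$. This determines the restrictions of $\ell_G$ to the two linear spaces. The permitted evaluations are values and gradients of these restrictions.
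\end{proof}

We now fix
\begin{equation}\label{eq:T}
T=\min\{B,\ c_\psi/3000\}/C_1 .
\end{equation}
For each loss $\ell$ in Lemma~\ref{lem:hard}(a), the loss $T\ell$ satisfies (A2) with bound $B$, and its flow at time one is the flow of $\ell$ at time $T$. It is therefore enough to prove lower bounds for the unscaled losses at time $T$. All flows start at $Y_0=W_0=J_0J_0^\top$ and move by at most $C_1T<1/2$. By Lemma~\ref{lem:dist}, they have rank $r$, with nonzero singular values in $[1/2,3/2]$.

\begin{lemma}[Response to a change of the loss]\label{lem:response}
Let $W$ and $W_b$ be the gradient flows of $\ell$ and $\ell-b$ from the same initial value, and let $\nabla(\ell-b)$ have Lipschitz constant $C_1$. With $\Xi(t)=\int_0^t\nabla b(W(t'))\,dt'$,
\[
\|W_b(T)-W(T)-\Xi(T)\|\le\frac{c_\psi}{1000}\max_{0\le t\le T}\|\Xi(t)\| .
\]
\end{lemma}

\begin{proof}
The difference $\Delta=W_b-W$ satisfies $\|\Delta(t)-\Xi(t)\|\le C_1\int_0^t\|\Delta\|\,dt'$. Gronwall's inequality gives $\max\|\Delta\|\le3\max\|\Xi\|$. Insert this bound and use \eqref{eq:T}.
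\end{proof}

For $\ell=\ell_*$ and $b=b_G$, formula \eqref{eq:force} gives
\begin{equation}\label{eq:Xi}
\Xi(T)J_0=\nu\sum_{j=1}^M\beta_j\Gamma G_j\bar J_j,\qquad
\beta_j=h^{2s}\int_0^T(1+\nu t)^2\psi_j^2\,dt\ge c_\psi h^{2s+1}.
\end{equation}
Since $(1+\nu t)\|L(t)\|_2\le2$, it also gives
\begin{equation}\label{eq:Xidot}
\|\dot\Xi(t)\|\le2\nu h^{2s}\|G_j\bar J_j\|\le2h^{2s}\|G_j\|_2\qquad\text{for }(j-1)h\le t\le jh .
\end{equation}

\subsection{Lower Bound for Deterministic Methods}

\begin{theorem}[Deterministic lower bound]\label{thm:lower}
Let $m=n\ge(2N+1)r$, $\delta\ge0$, and $0\le\epsilon\le B$. For every deterministic method with budget $(N,E)$, there is a problem satisfying (A1)--(A3) on which its output $X$ obeys
\[
\|X-W(1)\|\ge c\,\big(\delta+\epsilon+N^{-2s}+E^{-s}\big).
\]
For $\delta=\epsilon=0$, the solution can be chosen to have rank $r$ and nonzero singular values in $[1/2,3/2]$ on $[0,1]$.
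\end{theorem}

\begin{proof}
It suffices to treat each term separately. In each case we give two problems on which the method receives the same answers. Its error on one of them is at least half the distance between the two solutions.
\begin{enumerate}
\item \emph{Basis vectors.} Take $M=2N$, so that $d=2Nr$, and run the method on $\ell_*$. Let $P,Q$ be the projectors of Lemma~\ref{lem:hard}(c) for the final spaces $\cU,\cV$. Both have rank at most $d/2$. Choose $H\in\R^{d\times r}$ with orthonormal columns and $PH=0$, and set
\[
G_j=H\bar J_j^\top(I-Q).
\]
Then $\|G_j\|_2\le1$ and $PG_j=G_jQ=0$. By Lemma~\ref{lem:hard}(c) and induction over the operations, the runs on $\ell_G$ and $\ell_*$ coincide. The matrix $\nu\Gamma H$ has norm one, so \eqref{eq:Xi} yields
\begin{align*}
\|\Xi(T)\|\ge\langle\Xi(T)J_0,\nu\Gamma H\rangle
&=\frac1r\sum_{j=1}^M\beta_j\tr\big(\bar J_j^\top(I-Q)\bar J_j\big)\\
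&\ge\frac{c_\psi h^{2s+1}}{r}\tr(I-Q)\ge\frac{c_\psi}2Th^{2s}.
\end{align*}
By \eqref{eq:Xidot}, $\max\|\Xi\|\le2Th^{2s}$. Lemma~\ref{lem:response} shows that the solutions differ by at least $c_\psi Th^{2s}/4=cN^{-2s}$.

\item \emph{Evaluations.} If $E<\infty$, take $M=2E$ and run the method on $\ell_\emptyset$. Let $\cJ$ contain those $j$ for which no evaluation point $Y$ has $\tau(Y)$ in the support of $\psi_j$. Then $|\cJ|\ge M/2$, and $b_\cJ$ vanishes near every evaluation point. The run on $\ell_\cJ$ is therefore the same. By \eqref{eq:force2},
\[
\|\Xi(T)\|=\max\|\Xi\|\ge c_\psi Th^s/2 .
\]
Lemma~\ref{lem:response} gives a distance of at least $cE^{-s}$.

\item \emph{Normal component and initial error.} Run the method on the zero loss and choose unit vectors $u\perp\cU$ and $v\perp\cV$. The loss $\epsilon\langle Y,uv^\top\rangle$ satisfies (A2) and (A3), gives the same answers, and shifts $W(1)$ by $\epsilon$. For the zero loss, shifting $W_0$ by $\delta$ shifts $W(1)$ by $\delta$ and does not affect the method.\qedhere
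\end{enumerate}
\end{proof}

\begin{corollary}[Square-root law]\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the smallest worst-case error of a deterministic method with budget $(N,E)$ lies between $c$ and $C$ times \eqref{eq:main}. In particular, let $\delta=\epsilon=0$. To guarantee error at most $\eta$ for all matrix sizes, budgets of order
\[
N\asymp\eta^{-1/(2s)},\qquad E\asymp\eta^{-1/s}\qquad(\eta\to0)
\]
are both necessary and together sufficient.
\end{corollary}

\begin{proof}
Only the upper bound remains. We may assume $E\le N^2$, since larger values change \eqref{eq:main} by at most a factor of two. Choose $C_2$, depending only on $s$, such that a step of Algorithm~\ref{alg} uses at most $C_2r$ vectors and $C_2p$ evaluations. Take $\bar k=\lfloor\min(N,E)/C_2\rfloor$ steps, with $h=1/\bar k$ and $p=\lfloor E/(C_2\bar k)\rfloor$, and apply Theorem~\ref{thm:upper}. If $\bar k=0$, return $Y_0$, whose error is at most $\delta+B$.
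\end{proof}

\subsection{Randomized Methods}

A randomized method cannot be defeated by choosing $G$ after its run. We draw $G$ from a Gaussian distribution instead, as is done in lower bounds for matrix--vector products \cite{SAR}. For the upper bound, we combine Algorithm~\ref{alg} with the single-term estimator of Rhee and Glynn \cite{RG}. We also retain the truncated part of the iterate, as in error feedback \cite{KRSJ}.

\begin{theorem}[Optimal randomized order]\label{thm:random}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $m=n\ge(2N+1)r$. For every randomized method with budget $(N,\infty)$, there is a problem satisfying (A1)--(A3) with $\delta=\epsilon=0$ on which its error is at least $cN^{-2s-1/2}$ with probability at least $3/4$.
\item For all $m,n\ge r$, there is a randomized method with budget $(N,\infty)$ whose error on each problem satisfying (A1)--(A3) is at most $C(\delta+\epsilon+N^{-2s-1/2})$ with probability at least $2/3$.
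\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $M=2N$ and $\rho=h^{2s+1}\sqrt M$. Let all entries of $G_1,\dots,G_M$ be independent centered Gaussians of variance $1/d$, and run the method on $\ell_G$.
\begin{enumerate}
\item \emph{The unexplored part of $G$.} Whenever the method adds $v$ to $\cV$, reveal $G_j\Gamma^\top v$ for all $j$. Whenever it adds $u$ to $\cU$, reveal $G_j^\top\Gamma^\top u$ for all $j$. By Lemma~\ref{lem:hard}(c), the seed and these data determine the run and its output $X$.

Each addition reveals the projection of an isotropic Gaussian vector onto a subspace determined by the seed and the earlier data. Orthogonal components of such a vector are independent. By induction over the at most $Nr$ additions, the conditional law of $G_j$ at the end is that of a known matrix plus $(I-P)G_j'(I-Q)$, where $G'$ is an independent copy of $G$. By \eqref{eq:Xi}, $\Xi(T)J_0$ is conditionally Gaussian, and the trace of its covariance is
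\[
\sigma^2=\frac{\tr(I-P)}{rd}\sum_{j=1}^M\beta_j^2\tr\big(\bar J_j^\top(I-Q)\bar J_j\big)\ge\frac{c_\psi^2\rho^2}{4}.
\]

\item \emph{The output cannot predict it.} A Gaussian vector $z$ with arbitrary mean and covariance trace $\sigma^2$ satisfies $\mathbb E\exp(-\lambda\|z\|^2)\le(1+2\lambda\sigma^2)^{-1/2}$ for $\lambda>0$. This follows by diagonalizing the covariance. Markov's inequality with $\lambda=50/\sigma^2$ gives $\mathbb P(\|z\|\le\sigma/10)<0.17$. Hence, with probability at least $0.83$,
\begin{equation}\label{eq:miss}
\|X-W_*(T)-\Xi(T)\|\ge c_\psi\rho/20 .
\end{equation}

\item \emph{The remainder is small.} We have $\mathbb P(\|G_j\|_2>2+a)\le\exp(-da^2/2)$ for $a>0$ \cite[Theorem~II.13]{DS}. Thus $\max_j\|G_j\|_2\le5$, except with probability at most $M\exp(-9M/2)<0.02$. The increments $\Xi(jh)-\Xi((j-1)h)$ are independent and centered. By \eqref{eq:Xidot} and $\mathbb E\|G_j\bar J_j\|^2=r$, their second moments sum to at most $4\rho^2$. Doob's inequality gives $\max_j\|\Xi(jh)\|\le10\rho$, except with probability at most $0.04$. On both events, \eqref{eq:Xidot} implies $\max_t\|\Xi(t)\|\le20\rho$.
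\end{enumerate}
With probability greater than $3/4$, all three events occur. Then $\ell_G$ is covered by Lemma~\ref{lem:hard}(a), and \eqref{eq:miss} and Lemma~\ref{lem:response} give an error of at least
\[
c_\psi\rho/20-c_\psi\rho/50=cN^{-2s-1/2}.
\]
By Fubini's theorem, some fixed $G$ with $\max_j\|G_j\|_2\le5$ causes this error with probability at least $3/4$ over the seed.

\medskip
(b) By stability of the exact flow, we may assume $W_0=Y_0$ and add $C\delta$ at the end. Now let $h=1/\bar k$ for an integer $\bar k\ge1$, and let $\varphi_h$ be the exact flow map. Let $\cS_l(Y)$ be the result of $2^l$ steps of Algorithm~\ref{alg} from $Y$, with step size $2^{-l}h$ and $p=2^l\bar k$. Summing the local errors \eqref{eq:local} gives
\begin{equation}\label{eq:levels}
\|\cS_l(Y)-\varphi_h(Y)\|\le Ch\,(4^{-l}h^{2s}+\epsilon)
\end{equation}
for all $Y$ of rank at most $r$. Let $l_*$ be the smallest positive integer with $16^{l_*}\ge\bar k$.

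Start from $X_0=Y_0$, and let $Y_k$ be a best approximation of $X_k$ of rank at most $r$. In step $k$, independently draw a level $l\in\{1,\dots,l_*\}$ with probability $3^{-l}$ and set
\[
X_{k+1}=X_k+\cS_0(Y_k)-Y_k+3^l\big(\cS_l(Y_k)-\cS_{l-1}(Y_k)\big).
\]
With the remaining probability, omit the last term. The output is $Y_{\bar k}$.

Put $\omega=h^{2s+1/2}+\epsilon$. The conditional mean of $X_{k+1}-X_k$ is $\cS_{l_*}(Y_k)-Y_k$. By \eqref{eq:levels}, it differs from $\varphi_h(Y_k)-Y_k$ by at most $Ch\omega$. Since $3^{l_*}\le16/h$, the conditional variance is at most
\[
Ch^2\sum_{l=1}^{l_*}3^l\big(16^{-l}h^{4s}+\epsilon^2\big)\le Ch\omega^2 .
\]
The centered increments are orthogonal in $L^2$, so each of their partial sums has $L^2$ norm at most $C\omega$. The map $\varphi_h-\mathrm{id}$ has Lipschitz constant at most $Ch$. By \eqref{eq:trunc} and Lemma~\ref{lem:dist},
\[
\|Y_k-W(kh)\|\le2\|X_k-W(kh)\|+C\epsilon .
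\]
The numbers $a_k=(\mathbb E\|X_k-W(kh)\|^2)^{1/2}$ therefore satisfy $a_k\le C\omega+Ch\sum_{i<k}a_i$. The discrete Gronwall inequality bounds the root-mean-square error of $Y_{\bar k}$ by $C\omega$.

The expected number of calls to Algorithm~\ref{alg} per step is at most $1+\sum_{l\ge1}3^{-l}(2^l+2^{l-1})=4$. Choose $\bar k=\lfloor cN\rfloor$ with $c$ so small that, by Markov's inequality, more than $Nr$ vectors are needed with probability at most $1/6$. Stop and return $Y_0$ if the budget would be exceeded, or if $\bar k=0$. A second use of Markov's inequality, for the squared error and with probability $1/6$, finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

Spreading a basis over several gradient steps, as suggested in \cite{KSW}, can double the order in the number of basis updates if the bases are augmented suitably. In the worst case, no deterministic method does better. For every $s$, the two discretization terms in Theorem~\ref{thm:upper} balance at $p\asymp1/h$ inner steps per basis. The obstruction does not come from small singular values or from the normal component, since the hard problems have neither.

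The lower bounds require $n\ge(2N+1)r$. They limit guarantees that are uniform in the matrix size, such as those of \cite{KSW}, and they do not describe the limit $N\to\infty$ at fixed $n$. They also do not cover methods that receive the full gradient matrix for free. All results concern the accuracy with which a noise-free gradient flow is followed, not the time needed to reach a stationary point.

The two integrators serve to show that the lower bounds are sharp, and we have not tested them numerically. The width $(s+1)^{2s}r$ is not optimized, and the randomized method stores a matrix whose rank may grow with the number of steps. We leave open how narrow the bases can be, and whether order $2s+1/2$ is possible with storage of rank $O(r)$.

\appendix
\section{Proof of Lemma \ref{lem:dist}}\label{app}

\begin{proof}
We have $Z(t)=PZ(t)Q$ for all $t$. Fix $t$ and let $Y=USV^\top$ be a truncated SVD of $Z(t)$, where $U$ and $V$ have $r$ orthonormal columns in the ranges of $P$ and $Q$. Put $\widetilde F=PF(Y)Q$. For $a>0$, choose $U'$ with $r$ orthonormal columns in the range of $P$ whose span contains the columns of $(Y+a\widetilde F)V$. Since $Y=YP_V$,
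\begin{align*}
(I-P_{U'})(Y+a\widetilde F)&=a\,P(I-P_{U'})F(Y)(I-P_V)Q,\\
\|Y-P_{U'}Y\|&=a\,\|(I-P_{U'})\widetilde FP_V\|\le aB .
\end{align*}
Assumption (A3) applies at $P_{U'}Y$ with the bases $U'$ and $V$. Together with the Lipschitz bound on $F$, it gives
\[
\dist_r(Y+a\widetilde F)\le a\epsilon+a^2B^2 .
\]
Furthermore,
\[
\|Z(t+a)-Y-a\widetilde F\|\le(1+aB)\dist_r(Z(t))+a^2B^2 .
\]
Hence the upper right derivative of the Lipschitz function $t\mapsto\dist_r(Z(t))$ is at most $B\dist_r(Z(t))+\epsilon$. This function vanishes at zero, so
\[
\dist_r(Z(t))\le\epsilon\,\frac{\exp(Bt)-1}{B}\le C\epsilon t .
\]
Finally, (A3) at $Y$ yields $\|(I-P)F(Z(t))(I-Q)\|\le\epsilon+B\dist_r(Z(t))\le C\epsilon$.
\end{proof}

\end{document}
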